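\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\ME}{\mathbb E}
\newcommand{\MP}{\mathbb P}
\newcommand{\Mb}{\overline{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}}

\title{\bf A Short Proof of the Consistency of Randomized Spectral Clustering for Multi-Layer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Very large multi-layer networks can be clustered by the randomized spectral algorithm of Su, Guo, Chang and Yang, which subsamples the edges and applies a block Krylov method to a debiased sum of squared adjacency matrices. In this paper, we give a short proof of their bound on its misclassification rate under the multi-layer stochastic block model. We first write the debiased matrix, without centering its entries, as a sum of adjacency matrices of cliques. This reduces its concentration to the moment generating function of one binomial variable. Then we handle the Krylov step by a single identity from the power method. The same calculation covers the sparse regime, the dense regime and all densities in between, and it gives a smaller bound in the sparse regime. Apart from textbook facts, the only result we quote is the subadditivity of matrix cumulant generating functions.
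\end{abstract}

\section{Introduction}\label{sec:intro}
A multi-layer network records several kinds of links on one set of nodes \citep{kivela}. A basic problem is to find the communities shared by its layers, and the usual model for this problem is the multi-layer stochastic block model (SBM) \citep{han}. Spectral methods for it include those of \citet{paul}, \citet{arroyo} and \citet{jing}. \citet{leilin} proposed to sum the squared adjacency matrices and delete the diagonal, which prevents the signals of different layers from cancelling.

Randomization makes spectral methods feasible on large networks \citep{halko,zhang}. \citet{su} combined the estimator of Lei and Lin with edge sampling and a randomized block Krylov method. Their main theorem bounds the misclassification rate of the resulting algorithm, \texttt{RSC}, in a sparse and a dense regime. Its proof centers the adjacency matrices and splits the error into four terms. The term that is linear in the noise is bounded by an inequality of \citet{leilin}. The quadratic term needs a second inequality from that paper in the dense regime. In the sparse regime it needs a separate argument, which combines the decoupling theorem of \citet{delapena} with degree bounds and an auxiliary norm bound. The Krylov step rests on the main theorem of \citet{musco}.

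In this paper, we prove the same theorem without these tools. The closest precedents for our argument concern bipartite networks. \citet{florescu} split a diagonal-deleted Gram matrix into the cliques contributed by single vertices, and then group the vertices by degree. \citet{ndaoud} apply a matrix Bernstein inequality to a sum of independent diagonal-deleted rank-one matrices, and obtain a bound of the same form as ours. Their summands are built from centered columns, and the moments are bounded by a combinatorial count. For trimmed Gram matrices, \citet{valimaa} remove the logarithmic factor by a longer argument. Our observation is that the matrix Laplace transform should be applied to the \emph{uncentered} cliques. Their norms are explicit, so no moment counting or truncation is needed.

The paper makes three contributions. First, one binomial calculation (Lemma \ref{lem:clique}) and an average over subsets of nodes replace the whole concentration analysis, with no division into regimes. Second, the random projection is analyzed directly, for Gaussian, Rademacher and other test matrices. Third, the resulting statement is somewhat stronger than the original one: it has no restriction on the density, and its bound is smaller in the sparse regime.

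Section \ref{sec:prelim} fixes the model. Section \ref{sec:rsc} recalls the algorithm and derives the clique representation. Section \ref{sec:cons} states the theorem, and Section \ref{sec:con} concludes. The Appendix contains the complete proof and the directed version.

\section{Preliminaries}\label{sec:prelim}
\emph{Notation:} Let $[n]=\{1,\dots,n\}$, and let $e_i$ be the $i$th coordinate vector. The symbols $\|\cdot\|_2$, $\|\cdot\|_{\rm F}$, $\|\cdot\|_0$ and $\sigma_{\min}$ stand for the spectral norm, the Frobenius norm, the number of non-zero entries and the least singular value. The semidefinite order is $\preceq$, and $\lesssim$ is inequality up to a constant factor.

There are $n$ nodes, $L$ layers and a fixed number $K$ of communities. Node $i$ lies in community $g_i\in[K]$, community $k$ has $n_k$ nodes, and the membership matrix $\Theta\in\{0,1\}^{n\times K}$ has $i$th row $e_{g_i}^\top$. As in \citet{leilin}, the block probability matrix of layer $l$ is $\rho B_{l,0}$, where $\rho\in(0,1]$ and $B_{l,0}\in[0,1]^{K\times K}$ is symmetric. Put $P_l=\rho\,\Theta B_{l,0}\Theta^\top$. The adjacency matrices $A_l$ are symmetric with zero diagonal, and the variables
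\[
A_{l,ij}\sim{\rm Bernoulli}(P_{l,ij}),\qquad l\in[L],\quad i<j,
\]
are independent. The population matrix to be estimated is
\[
\Pi=\frac1{Ln}\sum_{l=1}^L P_l^2 .
\]

\section{Randomized spectral clustering for multi-layer SBMs}\label{sec:rsc}
This section describes the method of \citet{su} in the form needed for the proof.

\subsection{Randomization}
\paragraph{Random sampling.} Each edge of each layer is kept independently with probability $p\in(0,1]$. Let $H_l$ be the $0$--$1$ adjacency matrix of the edges kept in layer $l$; the sparsified matrix of \citet{su} is $H_l/p$. The matrices $H_l$ again follow a multi-layer SBM, with edge probabilities
\[
pP_{l,ij}\le d/n,\qquad\text{where } d:=np\rho .
\]

\paragraph{Random projection.} The test matrix $\Omega\in\mathbb R^{n\times K}$ is independent of the $H_l$. Its entries are i.i.d.\ from a fixed law with mean $0$ and variance $1$, such as the standard Gaussian or Rademacher law.

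\subsection{Bias-adjustment}
Let $D_l$ be the diagonal matrix of degrees of $H_l$. The debiased estimator of $\Pi$ is
\[
\Mb=\frac{S}{Lnp^2},\qquad S=\sum_{l=1}^L(H_l^2-D_l).
\]
The diagonal of $S$ is zero, and for $i\ne j$ the entry $S_{ij}$ counts the pairs $(l,k)$ such that $i$ and $j$ are both neighbors of $k$ in $H_l$. For $N\subseteq[n]$, let $W(N)$ be the $n\times n$ adjacency matrix of the clique on $N$. Thus $W(N)_{ij}=1$ if $i$ and $j$ are distinct elements of $N$, and $W(N)_{ij}=0$ otherwise. Then
\begin{equation}\label{eq:cliques}
S=\sum_{l=1}^L\sum_{k=1}^n W(N_{l,k}),\qquad N_{l,k}=\{i:H_{l,ik}=1\}.
\end{equation}
This identity is our starting point.

\subsection{Algorithm}
Given a power parameter $q$, the algorithm \texttt{RSC} proceeds as follows.
\begin{enumerate}
\item Sample the edges, draw $\Omega$, and compute $G=[\Mb\Omega,\Mb^3\Omega,\dots,\Mb^{2q+1}\Omega]$.
\item Let $Q$ be the orthonormal factor in a QR decomposition of $G$, so that $QQ^\top G=G$.
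\item Put $\widehat U=QU_K$, where $U_K$ holds the top $K$ orthonormal eigenvectors of $Q^\top\Mb Q$.
\item Output the $k$-means solution $\widehat\Theta$. That is, $(\widehat\Theta,\widehat X)$ minimizes $\|\widehat U-\Theta'X\|_{\rm F}$ over membership matrices $\Theta'$ and $X\in\mathbb R^{K\times K}$.
\end{enumerate}
The proof applies whether the eigenvalues in step 3 are ordered by value or by modulus.

\section{Consistency}\label{sec:cons}
The misclassification rate is
\[
\mathcal L(\Theta,\widehat\Theta)=\min_\Psi\frac1n\|\widehat\Theta\Psi-\Theta\|_0\in[0,2],
\]
where $\Psi$ ranges over the $K\times K$ permutation matrices. We use the two assumptions of \citet{su}, except that no upper bound on $n_k$ is required.

\begin{assumption}[Balanced communities]\label{as:bal}
There is a constant $a>0$ with $n_k\ge an$ for all $k\in[K]$.
\end{assumption}

\begin{assumption}[Eigen-gap and full rank]\label{as:gap}
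There is a constant $b>0$ with $\sum_{l}B_{l,0}^2\succeq bL\,I_K$.
\end{assumption}

Parts (i) and (ii) below are Theorem 1 of \citet{su}, in the numbering of the arXiv version, with the unspecified constants in its probability bounds all equal to $1$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:bal} and \ref{as:gap} hold, let $q\ge c\log n$ for a constant $c>0$, and fix $\delta\in(0,1)$. Put
\[
\eta=\frac{(1+d)\log(L+n)}{Ld^2}=\frac{\log(L+n)}{p^2Ln^2\rho^2}+\frac{\log(L+n)}{pLn\rho}.
\]
Then, with probability at least $1-2(L+n)^{-1}-\delta$,
\begin{equation}\label{eq:main}
\mathcal L(\Theta,\widehat\Theta)\lesssim \eta+n^{-2}.
\end{equation}
The constant in \eqref{eq:main} depends only on $K,a,b,c,\delta$ and the law of the entries of $\Omega$. In particular, each of the following holds with probability larger than $1-2(L+n)^{-1}-2e^{-K}$.
\begin{enumerate}[label=(\roman*)]
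\item If $\dfrac{\log(L+n)}{pnL^{1/2}}\lesssim\rho\lesssim\dfrac1{pn}$, then
$\mathcal L(\Theta,\widehat\Theta)\lesssim\max\Big\{\dfrac{\log^2(L+n)}{p^3Ln^2\rho^2},\dfrac1{n^2}\Big\}$.
\item If $\rho\gtrsim\dfrac{\log(L+n)}{pn}$, then
$\mathcal L(\Theta,\widehat\Theta)\lesssim\max\Big\{\dfrac{\log(L+n)}{pLn\rho},\dfrac1{n^2}\Big\}$.
\end{enumerate}
If $\Omega$ is Gaussian, \eqref{eq:main} holds with probability at least $1-2(L+n)^{-1}-2K^2/n$.
\end{theorem}

\begin{remark}
In regime (i), \eqref{eq:main} improves the first term of the bound by a factor $p^{-1}\log(L+n)$. That term then agrees with the one in \citet{leilin} at density $p\rho$, as expected, since the $H_l$ follow their model at that density. The bound \eqref{eq:main} also covers the range $1\ll np\rho\ll\log(L+n)$ between the two regimes.
\end{remark}

\begin{remark}
Several steps of the proof use known ideas. Averaging over subsets is the first step in the standard proof of decoupling \citep[Section 6.1]{vershynin}; we need no independent copies afterwards. Identity \eqref{eq:power} is the classical analysis of subspace iteration; compare \citet{halko}. The passage through $QQ^\top\Mb QQ^\top$ follows \citet{su}. Lemma \ref{lem:dk} is a case of the theorem of \citet{davis}, and the $k$-means count is that of \citet[Lemma 5.3]{leirinaldo}. All these steps are proved below.
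\end{remark}

\section{Conclusion}\label{sec:con}
We have proved the consistency theorem for \texttt{RSC} by one argument for all densities. The simplification comes from leaving the edges uncentered, so that the debiased matrix remains a sum of cliques. The eigen-gap then makes a gap-free analysis of the Krylov method unnecessary. The proof uses only the last block of $G$, so the theorem also holds for the cheaper choice $G=\Mb^{2q+1}\Omega$.

\appendix
\renewcommand{\thesubsection}{\Alph{subsection}}
\section*{Appendix}
Appendix \ref{app:ext} treats directed networks. Appendix \ref{app:tech} proves the concentration of $\Mb$, and Appendix \ref{app:main} deduces Theorem \ref{thm:main}. Three standard facts are collected in Appendix \ref{app:aux}.

\subsection{Extension to multi-layer ScBMs}\label{app:ext}
In the multi-layer stochastic co-block model (ScBM), $P_l=\rho\,YB_{l,0}Z^\top$. Here $Y$ and $Z$ are membership matrices with $K_y$ and $K_z$ columns, and $B_{l,0}\in[0,1]^{K_y\times K_z}$. Edges are generated and sampled independently over layers and ordered pairs $i\ne j$. To estimate $Y$, one runs \texttt{RSC} with $K=K_y$ and with $S$ equal to the off-diagonal part of $\sum_lH_lH_l^\top$. To estimate $Z$, one transposes all layers. The next statement contains Corollary 1 of \citet{su}.

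\begin{corollary}
Suppose that every row and column community has at least $an$ nodes, that $\sum_lB_{l,0}B_{l,0}^\top\succeq bLI$ and $\sum_lB_{l,0}^\top B_{l,0}\succeq bLI$, and that $q\ge c\log n$. For fixed $\delta\in(0,1)$, with probability at least $1-4(L+n)^{-1}-2\delta$,
\[
\max\{\mathcal L(Y,\widehat Y),\mathcal L(Z,\widehat Z)\}\lesssim\eta+n^{-2}.
\]
\end{corollary}
\emph{Proof.} By symmetry it suffices to treat $Y$. Identity \eqref{eq:cliques} still holds, and the proof of Theorem \ref{thm:conc} applies with $\Pi=(Ln)^{-1}\sum_lP_lP_l^\top$. Since $Y^\top Y\succeq anI$ and $Z^\top Z\succeq anI$, \eqref{eq:signal} holds with $U=Y(Y^\top Y)^{-1/2}$. The rest of Appendix \ref{app:main} is unchanged. \QEDA

\subsection{Technical lemma and theorem}\label{app:tech}

\begin{lemma}\label{lem:clique}
Let $N\subseteq[n]$ contain each node independently, with probability at most $d/n\le1$, and let $W=W(N)$. If $|\theta|\le\frac1{2(1+d)}$, then
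\[
\log\ME e^{\theta W}\preceq\theta\,\ME W+\frac{4\theta^2d^2(1+d)}{n}\,I .
\]
\end{lemma}
\emph{Proof.} Put $s=|\theta|$ and $\phi(x)=e^x-1-x$. The function $\phi$ satisfies $\phi(0)=0$ and $\phi(x)\le\phi(|x|)$, increases on $[0,\infty)$, and is at most $x^2$ on $[0,1]$. Since $\log x\le x-1$,
\[
\log\ME e^{\theta W}\preceq\ME e^{\theta W}-I=\theta\,\ME W+\ME\phi(\theta W).
\]
The matrix $W$ vanishes outside $N\times N$, and $\|W\|_2=|N|-1$ when $N\neq\emptyset$. Hence $\phi(\theta W)$ is dominated by a diagonal matrix:
\[
\phi(\theta W)\preceq\sum_{i=1}^n\mathbb I(i\in N)\;\phi\big(s\,|N\setminus\{i\}|\big)\,e_ie_i^\top .
\]
The variable $|N\setminus\{i\}|$ is independent of $\mathbb I(i\in N)$ and is stochastically at most $\xi\sim{\rm Binomial}(n,d/n)$. Therefore $\ME\phi(\theta W)\preceq\frac dn\,\ME\phi(s\xi)\,I$. Finally, because $d(e^s-1)\le2ds\le1$,
\[
\ME\phi(s\xi)\le e^{d(e^s-1)}-1-ds=\phi\big(d(e^s-1)\big)+d\,\phi(s)\le4d^2s^2+ds^2\le 4s^2d(1+d).
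\]
\QEDA

\begin{theorem}\label{thm:conc}
If $\eta\le1$, then with probability at least $1-2(L+n)^{-1}$,
\[
\|\Mb-\Pi\|_2\le48\,n\rho^2\sqrt\eta+3\rho^2 .
\]
\end{theorem}
\emph{Proof.} The cliques in \eqref{eq:cliques} are dependent only because each edge is seen from both of its ends. For $T\subseteq[n]$, define
\[
S_T=\sum_{l=1}^L\sum_{k\in T}W(N_{l,k}\setminus T).
\]
The summand $(l,k)$ depends only on the edges of layer $l$ between $k$ and $[n]\setminus T$. These edge sets are disjoint, so the summands are independent. Three distinct nodes $k,i,j$ satisfy $k\in T$ and $i,j\notin T$ for exactly one eighth of all sets $T$. Comparing entries gives
\begin{equation}\label{eq:average}
S/8=2^{-n}\sum_{T\subseteq[n]}S_T .
\end{equation}

Put $\tau=\log(L+n)$ and $\theta=\frac{\sqrt\eta}{2(1+d)}$, so that $4\theta^2Ld^2(1+d)=\tau$. Apply Lemma \ref{lem:tropp} to the at most $Ln$ summands of $\pm\theta S_T$ together with the constant matrix $\mp\theta\,\ME S_T$. By Lemma \ref{lem:clique}, the resulting exponent is $\preceq\tau I$, so
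\[
\ME\tr e^{\pm\theta(S_T-\ME S_T)}\le ne^{\tau}.
\]
On symmetric matrices, $X\mapsto e^{\|X\|_2}$ is convex and is at most $\tr e^X+\tr e^{-X}$. Thus \eqref{eq:average} gives
\[
\ME\,e^{\theta\|S-\ME S\|_2/8}\le2^{-n}\sum_T\ME\,e^{\theta\|S_T-\ME S_T\|_2}\le2ne^\tau .
\]
By Markov's inequality, outside an event of probability $2ne^{-2\tau}\le2(L+n)^{-1}$,
\[
\|S-\ME S\|_2\le24\tau/\theta=48Ld^2\sqrt\eta .
\]
Dividing by $Lnp^2$ yields $\|\Mb-\ME\Mb\|_2\le48n\rho^2\sqrt\eta$.

It remains to bound the bias. For $i\ne j$, the entry $\ME\Mb_{ij}$ is obtained from $\Pi_{ij}=(Ln)^{-1}\sum_{l,k}P_{l,ik}P_{l,jk}$ by dropping the terms with $k\in\{i,j\}$. Also $\Mb_{ii}=0$. So the symmetric matrix $\Pi-\ME\Mb$ has off-diagonal entries in $[0,2\rho^2/n]$ and diagonal entries in $[0,\rho^2]$. Its norm is at most its largest row sum, which is at most $3\rho^2$. \QEDA

\subsection{Proof of main theorem}\label{app:main}
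\subsubsection*{Proof of Theorem \ref{thm:main}}
Put
\[
\lambda=a^2b\,n\rho^2,\qquad \eps=\frac{48}{a^2b}\Big(\sqrt\eta+\frac1n\Big).
\]
The bound \eqref{eq:main} says that $\mathcal L(\Theta,\widehat\Theta)\lesssim\eps^2$. Since $\mathcal L\le2$, we may assume that $\eps$ is below any given positive constant. This also makes $\eta$ small and $n$ large. We choose the constant so that $\eta\le1$, Lemma \ref{lem:test} applies, and
\begin{equation}\label{eq:small}
\eps\le1/20,\qquad 2\eps\le e^{-1/c},\qquad 1600K\eps^2<a .
\end{equation}

\paragraph{The population matrix.} The matrix $U=\Theta(\Theta^\top\Theta)^{-1/2}$ has orthonormal columns. We have $\Pi=\frac{\rho^2}{Ln}\Theta\big(\sum_lB_{l,0}\Theta^\top\Theta B_{l,0}\big)\Theta^\top$. Using Assumption \ref{as:gap} once and $\Theta^\top\Theta\succeq anI$ twice, we obtain
\begin{equation}\label{eq:signal}
\Pi/\lambda=U\Lambda U^\top\quad\text{for a symmetric matrix }\Lambda\succeq I_K .
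\end{equation}
Let $M=\Mb/\lambda$. Condition on sampled layers for which the bound of Theorem \ref{thm:conc} holds. Then $\|M-U\Lambda U^\top\|_2\le\eps$.

\paragraph{The random projection.} Let $V$ hold the top $K$ eigenvectors of $M$. By Lemma \ref{lem:dk}, $V$ satisfies \eqref{eq:dk}, and
\[
M=V\Sigma V^\top+R,\qquad RV=0,\qquad\Sigma\succeq\tfrac12I_K,\qquad\|R\|_2\le\eps,
\]
with $R$ symmetric. By Lemma \ref{lem:test}, we have $\|\Omega(V^\top\Omega)^{-1}\|_2\le n^2$ outside an event of conditional probability $\delta$, or $2K^2/n$ in the Gaussian case. Assume this bound. The rest of the proof is deterministic.

The projection $J=I-QQ^\top$ annihilates $M^{2q+1}\Omega=V\Sigma^{2q+1}V^\top\Omega+R^{2q+1}\Omega$. Hence
\begin{equation}\label{eq:power}
JV\Sigma=-JR^{2q+1}\,\Omega(V^\top\Omega)^{-1}\,\Sigma^{-2q}.
\end{equation}
By \eqref{eq:small} and $q\ge c\log n$, the right side has norm at most $\eps(2\eps)^{2q}n^2\le\eps$. Thus $\|JM\|_2\le2\eps$. The matrix $\widehat M=QQ^\top MQQ^\top$ satisfies $M-\widehat M=JM+QQ^\top MJ$, so
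\[
\|\widehat M-U\Lambda U^\top\|_2\le5\eps\le1/4 .
\]
Apply Lemma \ref{lem:dk} to $\widehat M$. Its non-zero eigenvalues are those of $Q^\top MQ$, with the eigenvectors multiplied by $Q$, so its top $K$ eigenvectors form $\widehat U$. With $F=U^\top\widehat U$, we get
\[
\|\widehat U-UF\|_2\le10\eps,\qquad\sigma_{\min}(F)\ge1/2 .
\]

\paragraph{The clustering.} A node of community $k$ has the row $n_k^{-1/2}e_k^\top F$ in $UF$. The rows of distinct communities $j,k$ are therefore at distance at least $\frac12(n_j^{-1}+n_k^{-1})^{1/2}\ge n^{-1/2}$. Since $UF$ is a candidate in the $k$-means problem,
\[
\|\widehat\Theta\widehat X-UF\|_{\rm F}\le2\|\widehat U-UF\|_{\rm F}\le20\sqrt K\eps .
\]
Call a node good if its rows in $\widehat\Theta\widehat X$ and $UF$ are at distance less than $\frac12n^{-1/2}$. At most $1600K\eps^2n<an$ nodes are not good, so every community contains a good node. Good nodes of distinct communities receive distinct labels, by the triangle inequality. As there are only $K$ labels, the good nodes of each community share one label. Hence all good nodes are correctly classified up to a permutation, and $\mathcal L(\Theta,\widehat\Theta)\le3200K\eps^2$. This proves \eqref{eq:main}.

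For (i) and (ii), take $\delta=e^{-K}$. In regime (i) we have $d\lesssim1$, so
\[
\eta\lesssim\frac{\log(L+n)}{p^2Ln^2\rho^2}\lesssim\frac{\log^2(L+n)}{p^3Ln^2\rho^2}.
\]
In regime (ii) we have $d\gtrsim1$, so $\eta\lesssim\log(L+n)/(pLn\rho)$. \QEDA

\subsection{Auxiliary lemmas}\label{app:aux}
The first lemma follows from Jensen's inequality and the concavity theorem of \citet{lieb}. It underlies the matrix Bernstein inequality, and so it is also an input to the earlier proof.

\begin{lemma}[Lemma 3.4 in \citet{tropp}]\label{lem:tropp}
If $X_1,\dots,X_m$ are independent bounded random symmetric matrices of the same size, then
\[
\ME\tr\exp\Big(\sum_kX_k\Big)\le\tr\exp\Big(\sum_k\log\ME e^{X_k}\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:dk}
Let $U\in\mathbb R^{n\times K}$ have orthonormal columns, let $\Lambda\succeq I_K$, and let $M$ be symmetric with $\|M-U\Lambda U^\top\|_2\le\eps\le1/4$. Then $K$ eigenvalues of $M$ are at least $1/2$, and the others lie in $[-\eps,\eps]$. A matrix $V$ of orthonormal eigenvectors for the top $K$ eigenvalues satisfies
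\begin{equation}\label{eq:dk}
\|(I-UU^\top)V\|_2\le2\eps,\qquad\sigma_{\min}(U^\top V)\ge1/2 .
\end{equation}
\end{lemma}
\emph{Proof.} The claim about eigenvalues is Weyl's inequality. Writing $MV=V\Sigma$, we have
\[
(I-UU^\top)V=(I-UU^\top)(M-U\Lambda U^\top)V\Sigma^{-1},
\]
which gives the first bound. For a unit vector $x$, the triangle inequality then gives $\|U^\top Vx\|_2\ge1-2\eps\ge1/2$. \QEDA

\begin{lemma}\label{lem:test}
Let Assumption \ref{as:bal} hold and $U=\Theta(\Theta^\top\Theta)^{-1/2}$. Let $V\in\mathbb R^{n\times K}$ be non-random with orthonormal columns, and let $\mathcal E$ be the event that $V^\top\Omega$ is invertible and $\|\Omega(V^\top\Omega)^{-1}\|_2\le n^2$.
\begin{enumerate}[label=(\roman*)]
\item If $\Omega$ is Gaussian, then $\MP(\mathcal E)\ge1-2K^2/n$.
\item In general, $\MP(\mathcal E)\ge1-\delta$ if $V$ satisfies \eqref{eq:dk} and both $\eps$ and $1/n$ are below a positive constant depending only on $K,a,\delta$ and the law of the entries of $\Omega$.
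\end{enumerate}
\end{lemma}
\emph{Proof.} (i) The matrix $V^\top\Omega$ is standard Gaussian. The norm of the $k$th row of its inverse is the reciprocal of the distance from its $k$th column to the span of the other columns, and this distance is distributed as $|\mathcal N(0,1)|$. So $\|(V^\top\Omega)^{-1}\|_2\le\sqrt Kn$ fails with probability at most $K/n$. Since $\ME\|\Omega\|_{\rm F}^2=nK$, the bound $\|\Omega\|_2\le n/\sqrt K$ fails with probability at most $K^2/n$.

(ii) Write $V^\top\Omega=(V^\top U)(U^\top\Omega)+\Delta^\top\Omega$, where $\Delta=(I-UU^\top)V$. The entries of $U^\top\Omega$ are independent, and each is a standardized sum of at least $an$ i.i.d.\ variables. By the central limit theorem, along any sequence of partitions satisfying Assumption \ref{as:bal} with $n\to\infty$, the matrix $U^\top\Omega$ converges in law to a standard Gaussian matrix. The limit is almost surely invertible. So there is a constant $\gamma>0$ such that $\sigma_{\min}(U^\top\Omega)\ge4\gamma$ with probability at least $1-\delta/2$ for all large $n$. Moreover,
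\[
\ME\|\Delta^\top\Omega\|_{\rm F}^2=K\|\Delta\|_{\rm F}^2\le4K^2\eps^2,\qquad\ME\|\Omega\|_{\rm F}^2=nK .
\]
For small $\eps$ and large $n$, Markov's inequality shows that $\|\Delta^\top\Omega\|_2\le\gamma$ and $\|\Omega\|_2\le\gamma n^2$ both hold with probability at least $1-\delta/2$. When all three bounds hold, $\sigma_{\min}(V^\top\Omega)\ge\frac12\cdot4\gamma-\gamma=\gamma$, and $\mathcal E$ follows. \QEDA

\end{document}
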